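# Bootstrapping the LASSO without Cramér's condition: an exact criterion and a logarithmic threshold in the number of active covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order theory of Das, Chatterjee and Lahiri (2026) for the bootstrapped LASSO assumes Cramér's condition on the errors. We study how far this assumption can be removed. The errors are iid and sub-Weibull, and the design is fixed and makes the LASSO sign consistent. Its $p_0\ge2$ active columns include an intercept, have leverages at most $n^{-1+o(1)}$, and satisfy a fourth moment bound.

We first give a necessary and sufficient condition for second order correctness of the Residual and Perturbation Bootstraps. We then consider a bounded covariate of interest together with a typical realization of Gaussian active covariates, where $p_0\to\infty$ and $p_0=n^{o(1)}$. With no smoothness of the errors, the symmetric Residual Bootstrap interval has coverage error $O(n^{-1/2}e^{-cp_0}+n^{-2+\delta})$ for every $\delta>0$.

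The first term cannot be removed. For a balanced binary covariate and unit variance errors on a lattice of span $h$, we find the leading term of the coverage error. Accuracy $n^{-2+o(1)}$ sets in at $p_0\sim 3h^2(4\pi^2)^{-1}\log n$.

*Keywords:* Bootstrap; coverage error; Cramér's condition; LASSO; lattice distribution; lower bound

## 1. Introduction

Let the responses follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with non-random $x_i\in\mathbb R^p$ and iid centered errors of law $F$. Only the first $p_0$ coordinates of $\beta$ are nonzero, and the target is a scalar $\theta=D\beta$. We measure the errors in units of their standard deviation. The procedures do not use this normalization.

Das, Chatterjee and Lahiri (2026), hereafter DCL, study the Residual Bootstrap (RB) and the Perturbation Bootstrap (PB) for a variable selection consistent LASSO. Their theorems assert that both are second order correct (SOC) after bias correction and studentization, and that symmetric confidence intervals (CIs) attain coverage error $O(n^{-2})$. These theorems assume Cramér's condition, which excludes every discrete $F$. They also let $p_0$ diverge. We show that these two features are linked: a growing active set can replace Cramér's condition, and we find how fast it must grow.

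The least squares estimator of $\theta$ in the true model has error proportional to $w'\epsilon$ for a unit vector $w$. Under the assumptions of Section 3, Theorem 1 shows that either Bootstrap is SOC exactly when the characteristic function of $w'\epsilon$ tends to zero at all frequencies of order $\sqrt n$.

Continuous covariates do not guarantee this. Suppose that $\theta$ is the coefficient of a balanced treatment vector $d\in\{-1,1\}^n$. Let $e$ be the projection of $d$ on the other active columns, and put $M=\|e\|^2$. Then
$$\sqrt{n-M}\;w'\epsilon=d'\epsilon-e'\epsilon .$$
For errors of span $h$, the first term lies in $h\mathbb Z$ and the second blurs it with variance $M$. Gaussian covariates give $M\approx p_0$, so a fixed number of them blurs only a bounded number of lattice steps.

For such covariates with $p_0\to\infty$ and $p_0=n^{o(1)}$, Theorem 3 shows that the coverage error of the symmetric RB interval oscillates with amplitude of exact order
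$$\eta_n=n^{-1/2}\exp(-2\pi^2M/h^2),\tag{1.2}$$
up to a remainder $O(n^{-2+\delta})$. Theorem 2 gives an upper bound of the same form, uniformly over a sub-Weibull class of error laws. Theorem 4 shows that no method estimates the law of the pivot at a better rate than $\eta_n$, provided $\eta_n\ge n^{-1+\delta}$ and $\epsilon_1^2$ is not constant.

We now review the closest earlier work. The lattice term for an iid sum is due to Esseen (1945), and Singh (1981) showed that it obstructs second order correctness of the Bootstrap for a mean. Higher order results for the regression Bootstrap, such as Navidi (1989) and Lahiri (1992), place smoothness or non-lattice conditions on the errors. McCarthy et al. (2018) allow discrete covariates with a continuous response. The recent preprint arXiv:2612.33613 proves sharpness of Bootstrap coverage rates over moment classes, using smooth laws.

The idea that weights can smooth a lattice sum is not new. The spacing condition of Albers, Bickel and van Zwet (1976) for weighted Bernoulli sums already permits tightly clustered weights. Klartag and Sodin (2012) and Bobkov (2020) treat typical weights on the sphere, and Decrouez and Hall (2013) treat sums of several lattice means. These results concern linear statistics. To our knowledge, the exact criterion for the studentized regression Bootstrap and the threshold in $p_0$ are new. Our proofs do not use the theorems of DCL.

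Section 2 recalls the procedures and Section 3 lists the assumptions. Section 4 treats second order correctness, and Section 5 treats symmetric CIs and lower bounds. All proofs are in Section 6.

## 2. Description of the Bootstrap methods

Let $X$ be the design matrix and $X_1$ its active part. Let $H$ be the projection on the columns of $X_1$, and let $C_{11},C_{21}$ be the usual blocks of $X'X/n$. We assume that the active part $D^{(1)}$ of $D$ is nonzero, and take $w$ to be the unit vector in the direction of $X_1C_{11}^{-1}D^{(1)\prime}$.

The LASSO minimizes $\|y-Xt\|^2+\lambda_n\|t\|_1$. Let $\check\beta$ be the least squares refit on the selected variables, and let $\hat\epsilon$ be its residual vector.

- The RB recomputes the LASSO from $X\check\beta+\epsilon^*$, where the $\epsilon_i^*$ are drawn with replacement from the centered residuals.
- The PB recomputes it from $X\check\beta+\epsilon^{**}$, where $\epsilon_i^{**}=\hat\epsilon_i\xi_i$. Here $\xi_i=G_i^*/\mu_{G^*}-1$ in the notation of DCL.

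In Section 5 of DCL each fit is corrected by the same estimated shrinkage bias and then studentized. When the fits recover the signs of $\beta$, the corrected estimators equal least squares on $X_1$. Suppose that $X_1$ contains an intercept. Up to a non-random factor shared with its Bootstrap version, each original pivot is then
$$R=R(\epsilon)=\frac{w'\epsilon}{\hat\sigma},\qquad \hat\sigma^2=n^{-1}\|(I-H)\epsilon\|^2.\tag{2.1}$$
The RB pivot is $R^*=R(\epsilon^*)$, and the PB pivot is
$$R^{**}=\frac{\hat\sigma}{\sigma^{**}}\,\frac{\sum_iw_i\hat\epsilon_i\xi_i}{(\sum_iw_i^2\hat\epsilon_i^2)^{1/2}},\qquad \sigma^{**2}=\frac1n\sum_i\xi_i^2\{\hat\epsilon_i-(H\epsilon^{**})_i\}^2.\tag{2.2}$$
A ratio with zero denominator is set to zero.

Let $\Delta_n^*$ and $\Delta_n^{**}$ be the Kolmogorov distances between the laws of the studentized LASSO pivots and their RB and PB estimates. SOC means that the distance is $o_p(n^{-1/2})$. The symmetric RB interval $I_n$ consists of those $\theta$ for which the absolute pivot is at most the exact $1-\alpha$ quantile of its RB version. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

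## 3. Assumptions

Fix positive constants $K_0,K,\gamma$. Let $\mathcal F_K$ be the class of laws with mean 0, variance 1 and $\mathbb E\exp(|\epsilon/K|^\gamma)\le2$. Write $\psi$ for the characteristic function of $F$ and $\mu_j$ for its moments. The law $F$ is *lattice with span* $h$ if $h$ is the largest number for which $F$ is carried by a translate of $h\mathbb Z$.

**(C.1)** We have $p\le n^{K_0}$. Every column of $X$ has squared norm at most $K_0n$, and the eigenvalues of $C_{11}$ are at least $1/K_0$. Moreover,
$$\|C_{21}C_{11}^{-1}\operatorname{sgn}(\beta^{(1)})\|_\infty\le1-\frac1{K_0},\qquad \lambda_n\ge n^{1/2+1/K_0},\qquad \min_{j\le p_0}|\beta_j|\ge \frac{K_0\sqrt{p_0}\,\lambda_n}{n}.$$

**(C.2)** The vector $\mathbf 1$ is a column of $X_1$, $p_0\ge2$, $\max_iH_{ii}\le n^{-1+o(1)}$, and $\sum_iw_i^4\le K/n$.

**(C.3)** $F\in\mathcal F_K$.

**(C.4)** (PB only.) The $\xi_i$ are iid and independent of the data. They have a fixed non-lattice law in $\mathcal F_K$ with $\mathbb E\xi_1^3=1$.

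Condition (C.1) collects irrepresentability and signal strength conditions of the kind used by DCL. It serves only to reduce the pivots to (2.1) and (2.2). Condition (C.2) forces $p_0=n^{o(1)}$. This range is narrower than that of DCL, but it contains the transition studied here. Condition (C.4) holds for the Beta$(1/2,3/2)$ weights that DCL use.

A *treatment design* has $X_1=[\mathbf 1,d,Z]$, where $Z$ has $m=p_0-2$ columns, $\theta$ is the coefficient of $d$, and
$$\sum_id_i=0,\qquad \sum_id_i^2=n,\qquad \max_i|d_i|\le K.$$
Let $e$ be the projection of $d$ on the columns of $[\mathbf 1,Z]$, and put $M=\|e\|^2$. Then
$$w=(d-e)/\sqrt{n-M},\qquad w'e=w'\mathbf 1=e'\mathbf 1=0.\tag{3.1}$$
We call $d$ *balanced binary* if every $d_i=\pm1$; then $n$ is even. In that case $M$ is, up to a factor $n/(n-1)$, the Mahalanobis imbalance between the two groups (cf. Morgan and Rubin (2012)).

**(G)** The design is a treatment design with non-random $d$, $m\to\infty$ and $m=n^{o(1)}$. The matrix $Z$ is a realization of iid $N(0,1)$ entries that belongs to the set $\mathcal Z_n$ of Lemma 8.

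The set $\mathcal Z_n$ has probability tending to one. On it, (C.2) holds with a suitable constant and $M/p_0\to1$. All probabilities in the theorems are computed with $Z$ held fixed.

## 4. Second order correctness without Cramér's condition

**Theorem 1.** *Let (C.1)–(C.4) hold, with $F$ not depending on $n$. The following are equivalent.*

*(a) $\Delta_n^*=o_p(n^{-1/2})$.*

*(b) $\Delta_n^{**}=o_p(n^{-1/2})$.*

*(c) For all $0<s_1<s_2<\infty$,*
$$\sup_{s_1\sqrt n\le t\le s_2\sqrt n}\ \prod_{i=1}^n|\psi(tw_i)|\to0.\tag{N}$$

Necessity for the RB needs an argument, since the RB law can oscillate too. Fitting the regression blurs the residuals, and the proof shows that this makes the RB oscillation too small.

**Corollary 1.** *Let (C.1), (C.2) and (C.4) hold.*

*(a) The RB and the PB are SOC for every fixed standardized sub-Weibull law $F$ if and only if, for all $0<s_1<s_2<\infty$,*
$$\inf_{s_1\sqrt n\le t\le s_2\sqrt n}\operatorname{dist}(tw,\mathbb Z^n)\to\infty .$$

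*(b) Consider a treatment design with balanced binary $d$ and $M\le n^{o(1)}$, and a fixed lattice law $F\in\mathcal F_K$. The RB and the PB are SOC if and only if $M\to\infty$.*

Thus, with lattice errors, keeping the covariate imbalance bounded destroys second order correctness. The Euclidean distance in (a) is the one used for small ball probabilities by Rudelson and Vershynin (2009).

## 5. Symmetric Bootstrap confidence intervals

### 5.1. An upper bound without smoothness

**Theorem 2.** *Let (C.1) and (G) hold. There is $c=c(K,\gamma)>0$ such that, for every $\delta>0$,*
$$\sup_{F\in\mathcal F_K}\big|\mathbb P(\theta\in I_n)-(1-\alpha)\big|=O\big(n^{-1/2}e^{-cp_0}+n^{-2+\delta}\big).$$

A large enough multiple of $\log n$ Gaussian covariates therefore gives the exponent 2 of Hall (1988) and DCL for every law in $\mathcal F_K$, including two-point laws.

### 5.2. Lower bounds

For lattice $F$, let $\eta_n$ be as in (1.2) and put
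$$\Theta_n(x)=\frac h\pi\,\phi(x)\exp\Big\{-\frac{\pi^2(\mu_4-1)x^2}{2h^2}\Big\}\sin\frac{2\pi x\sqrt n}{h}.$$

**Theorem 3.** *Let (C.1) and (G) hold with balanced binary $d$. Let $F\in\mathcal F_K$ be a fixed lattice law of span $h$. For every $\delta>0$,*
$$\mathbb P(\theta\in I_n)=1-\alpha+\eta_n\{2\Theta_n(z)+o(1)\}+O(n^{-2+\delta}),\tag{5.1}$$
$$\Delta_n^*=\eta_n\Big\{\frac{h}{\pi\sqrt{2\pi}}+o_p(1)\Big\}+O_p(n^{-1+\delta}).\tag{5.2}$$

**Corollary 2.** *In Theorem 3, suppose that $p_0/\log n\to\varkappa\in[0,\infty)$. The coverage error is $O(n^{-2+\delta})$ for every $\delta>0$ if and only if*
$$\varkappa\ge\frac{3h^2}{4\pi^2}.$$
*For smaller $\varkappa$, both undercoverage and overcoverage of size $n^{-1/2-2\pi^2\varkappa/h^2+o(1)}$ occur along subsequences.*

Every exponent between $1/2$ and $2$ occurs in this way. For errors equal to $\pm1$ with equal probabilities, the threshold is $3\pi^{-2}\log n$.

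The rate in (5.2) is not special to the RB. Let $G_F$ be the distribution function of $R$ under $F$.

**Theorem 4.** *In Theorem 3, suppose that $\mu_4>1$ and $\eta_n\ge n^{-1+\delta}$ for some $\delta>0$. There exist $c>0$, vectors $\beta^\dagger=\beta+O(n^{-1/2})$, and centered, uniformly sub-Weibull lattice laws $F_n^\dagger\Rightarrow F$ of span $h$ with the following property. For large $n$, every estimator $\hat G$ based on $y$ satisfies*
$$\max_{(b,Q)\in\{(\beta,F),(\beta^\dagger,F_n^\dagger)\}}\mathbb P_{b,Q}\Big(\sup_x|\hat G(x)-G_Q(x)|\ge c\eta_n\Big)\ge\frac14 .$$

**Remark 5.1.** We do not remove the factor $n^\delta$ in Theorems 2 and 3, and we do not treat the symmetric PB interval. Theorem 4 concerns all estimators of the law of $R$. It is not a lower bound on the coverage error of arbitrary randomized intervals.

## 6. Proofs

### 6.1. Notation

Constants $c,C$ may change from line to line, and inequalities hold for large $n$. We write $A\prec a_n$, or $A=O_\prec(a_n)$, if $\|A\|_{L^q}\le C_{q,\delta}n^\delta a_n$ for all $q\ge1$ and $\delta>0$. Such bounds are uniform over $\mathcal F_K$ and over the stated ranges of other parameters. They are preserved under products and under maxima of polynomially many terms. "With high probability" (whp) means outside an event of probability $O(n^{-3})$.

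If $\zeta$ has independent centered coordinates with bounded moments of each order, the Marcinkiewicz–Zygmund inequality gives $\|B\zeta\|\prec\|B\|_{\rm F}$ for non-random matrices $B$. Put
$$\hat\epsilon=(I-H)\epsilon,\qquad N=\|H\epsilon\|^2,\qquad \nu=H\epsilon-\bar\epsilon\mathbf 1,\qquad N_0=\|\nu\|^2.$$
Every vector $f$ in the range of $H$ satisfies $|f_i|\le H_{ii}^{1/2}\|f\|$. Hence (C.2) gives
$$N\prec1,\qquad \max_i\{|w_i|+|(H\epsilon)_i|+|\nu_i|\}\prec n^{-1/2},\qquad \hat\sigma^2-1\prec n^{-1/2}.$$
For fixed $j\ge2$ we also have
$$n^{-1}\sum_i\hat\epsilon_i^{\,j}=n^{-1}\sum_i(\epsilon_i^j-j\mu_{j-1}\epsilon_i)+O_\prec(n^{-1}).\tag{6.1}$$
To see this, expand the power, and use $H\mathbf 1=\mathbf 1$ and $(H\zeta)'H\epsilon\prec1$ for $\zeta_i=\epsilon_i^{j-1}-\mu_{j-1}$.

Let $\hat F$ be the empirical law of the $\hat\epsilon_i/\hat\sigma$. Put
$$\omega=1-|\psi|^2,\qquad \Pi(t)=\prod_i\psi(tw_i),\qquad v_0(t)=\sum_i\omega(tw_i).$$
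The symbols $\hat\psi,\hat\omega,\hat\Pi,\hat v_0$ denote the same quantities for the empirical law of the unscaled residuals. For lattice $F$ we put $\tau=2\pi/h$, so that $\omega(s)\asymp\operatorname{dist}(s,\tau\mathbb Z)^2$.

Two elementary facts will be used repeatedly. If $\tilde A$ is an independent copy of $A$, then
$$1-|\mathbb Ee^{\mathrm iA}|^2=2\,\mathbb E\sin^2\{(A-\tilde A)/2\}.\tag{6.2}$$
For arrays $\omega_i\in[0,1]$,
$$\prod_i(1-\omega_i)\text{ stays away from }0\iff\sum_i\omega_i\text{ is bounded and }\max_i\omega_i\text{ stays away from }1.\tag{6.3}$$

### 6.2. Preliminary lemmas

**Lemma 1.** *Under (C.1)–(C.3), the following hold whp: $\hat F\in\mathcal F_{K'}$ for a constant $K'$; the LASSO recovers the signs of $\beta$; and the RB LASSO does so with conditional probability $1-O(n^{-3})$. Under (C.4), so does the PB LASSO.*

*Proof.* Whp $|\hat\epsilon_i|/\hat\sigma\le2|\epsilon_i|+1$ for all $i$. For large $K'$, the variable $\exp[\{(2|\epsilon_1|+1)/K'\}^\gamma]$ has mean at most $3/2$ and a bounded sixth moment. Its sample mean is therefore at most 2 whp.

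Sign recovery follows from the usual optimality conditions (cf. Zhao and Yu (2006)). Let $X_{\cdot j}$ be the $j$th column of $X$. Since $\lambda_n\ge n^{1/2+1/K_0}$, whp
$$2\max_{j>p_0}|X_{\cdot j}'(I-H)\epsilon|<\frac{\lambda_n}{K_0},\qquad \|(X_1'X_1)^{-1}X_1'\epsilon\|<\frac{K_0\sqrt{p_0}\lambda_n}{4n}.$$
Subtract $(2n)^{-1}\lambda_nC_{11}^{-1}\operatorname{sgn}(\beta^{(1)})$, which has norm at most $K_0\sqrt{p_0}\lambda_n/(2n)$, from the least squares fit on $X_1$. The result has the signs of $\beta$ and satisfies the inactive optimality conditions strictly. It is therefore the unique LASSO solution.

Whp $\max_i|\hat\epsilon_i|\le(\log n)^{2/\gamma}$, so the two displayed bounds hold conditionally for $\epsilon^*$ and $\epsilon^{**}$. The two estimation errors and the shrinkage add up to less than $\min_{j\le p_0}|\beta_j|$. The same argument then applies to the Bootstrap fits. ∎

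From now on we use (2.1) and (2.2), at a cost of $O(n^{-3})$. Constants are chosen to work for both $\mathcal F_K$ and $\mathcal F_{K'}$.

**Lemma 2.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent, let $|f_i|=1$, and put $v=\sum_i(1-|\mathbb Ef_i(\epsilon_i)|^2)$. If $P$ is a polynomial of degree at most $r$, then*
$$\Big|\mathbb E\,P(\epsilon)\prod_if_i(\epsilon_i)\Big|\le2\|P\|_{L^2}(1+v)^{r/2}e^{-v/2}.$$

*Proof.* Expand $\prod_i\{\mathbb Ef_i+(f_i-\mathbb Ef_i)\}$ into orthogonal terms indexed by the set $A$ of centered factors. With $\omega_i=1-|\mathbb Ef_i|^2$, the term $A$ has squared norm $\prod_{i\in A}\omega_i\prod_{i\notin A}(1-\omega_i)$. Terms with $|A|>r$ integrate to zero against $P$. For $0<s\le1$, the others have total squared norm at most
$$s^{-r}\prod_i(1-\omega_i+s\omega_i)\le s^{-r}e^{-(1-s)v}.$$
Take $s=1/(1+v)$ and apply the Cauchy–Schwarz inequality. ∎

The next lemma is a form of Esseen's smoothing and concentration inequalities. Let $\Gamma$ have density proportional to $u^{-4}\sin^4(u/4)$. Its characteristic function $\kappa$ vanishes outside $[-1,1]$, and $|1-\kappa(s)|\le Cs^2$.

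**Lemma 3.** *Let $U$ and $W\ge0$ be integrable, let $\chi(t)=\mathbb Ee^{\mathrm itU}$, and let $T>0$. Then*
$$\Big|\mathbb P(U\le0)-\frac12+\frac1\pi\int_0^T\kappa(t/T)\operatorname{Im}\chi(t)\frac{dt}t\Big|\le C\,\mathbb E\frac1{1+T^2U^2},$$
$$\mathbb E\frac W{1+T^2U^2}\le\frac CT\int_0^T|\mathbb EWe^{\mathrm itU}|\,dt.$$

*Proof.* Take $\Gamma$ independent of $U$. By Fourier inversion, the first left side is $|\mathbb P(U\le0)-\mathbb P(U+\Gamma/T\le0)|$. This is at most $\mathbb P(|\Gamma|\ge T|U|)$, and $\Gamma$ has finite variance.

For the second bound, let $f(u)=2(1-\cos u)/u^2=\int_{-1}^1(1-|s|)e^{\mathrm isu}ds$, and use $(1+u^2)^{-1}\le C\{f(u)+f(u-\pi)\}$. ∎

### 6.3. Expansions for a studentized sum

This subsection uses a setting that covers the original, RB and PB pivots.

- The $\epsilon_i$ are iid with a law in $\mathcal F_K$ that may depend on $n$.
- The unit vector $w$ satisfies $\max_i|w_i|\prec n^{-1/2}$ and $\sum_iw_i^4\le K/n$. Put $S=w'\epsilon$.
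- $V=n^{-1}\sum_ib_i(\epsilon_i^2-1)$, where $\max_i|b_i|\prec1$ and $\sum_ib_i^2\le Kn$.
- $Y\ge-1$ is a polynomial in $\epsilon$ of degree at most four, with $Y-V\prec n^{-1}$.
- $g$ is a polynomial of degree at most four with bounded coefficients and $\mathbb Eg(\epsilon_1)=0$.

The *regression case* is $b_i=1$ and $Y=V-N/n=\hat\sigma^2-1$, with $Hw=w$. For $|x|\le\log n$, define
$$U=S-x\sqrt{1+Y}-n^{-2}\sum_ig(\epsilon_i),\qquad L=-x+\sum_i\ell_i,$$
$$\ell_i=w_i\epsilon_i-\frac{xb_i(\epsilon_i^2-1)}{2n}-\frac{g(\epsilon_i)}{n^2}.$$
Put $\chi(t)=\mathbb Ee^{\mathrm itU}$ and $v(t)=\sum_i(1-|\mathbb Ee^{\mathrm it\ell_i}|^2)$, so that $|\mathbb Ee^{\mathrm itL}|\le e^{-v(t)/2}$. Throughout, $W\ge0$ is a polynomial in $\epsilon$ of bounded degree with $W\prec1$.

**Lemma 4.** *(a) For $0\le t\le\sqrt n\log n$,*
$$|\mathbb EWe^{\mathrm itL}|\le C\|W\|_{L^2}e^{-v(t)/4},\qquad |\mathbb EW(e^{\mathrm itU}-e^{\mathrm itL})|\le n^{-1/4}e^{-v(t)/2}+n^{-10}.$$

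*(b) There is $c_0>0$ such that $v(t)\ge t^2/2$ for $|t|\le c_0\sqrt n$. Also, $\int_Je^{-v(t)/8}dt\le C$ for every interval $J$ of length $c_0\sqrt n$.*

*(c) $|v(t)^{1/2}-v_0(t)^{1/2}|\le C(1+|x|)|t|/\sqrt n$.*

*Proof.* (a) The first bound is Lemma 2. For the second, note that $t(U-L)\prec n^{-1/2}$. The Taylor remainder of order $r$ for $\sqrt{1+Y}$ is at most $C_r|Y|^{r+1}$ for all $Y\ge-1$. Expanding the square root and the exponential to a fixed high order gives a polynomial $P\prec n^{-1/2}$ with
$$e^{\mathrm it(U-L)}-1-P\prec n^{-11}.$$
Apply Lemma 2 to $WP$. If $v\le\log^2n$, the power of $1+v$ is $n^{o(1)}$. Otherwise the whole bound is smaller than every power of $n^{-1}$.

(b) The inequality $1-\cos u\ge u^2/2-u^4/24$ gives $v(t)\ge(1-o(1))t^2-Ct^4/n$. This proves the first claim.

The second uses an idea of Halász (1977). By (6.2) and Minkowski's inequality, $\sqrt v$ is even and subadditive. If $t_1$ minimizes $v$ on the closure of $J$, then $v(t)\ge v(t-t_1)/4\ge(t-t_1)^2/8$ on $J$.

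(c) Use (6.2), Minkowski's inequality and the Lipschitz property of the sine. ∎

Let $\mathcal L(x)=\frac12-\frac1\pi\int_0^{c_0\sqrt n}\operatorname{Im}\chi(t)\,dt/t$. Superscripts $\pm$ indicate that $w$ is replaced by $\pm w$. Write $\rho_j=n^{j/2-1}\sum_iw_i^j$, and let $He_j$ be the Hermite polynomials. Define
$$\Psi(x)=\Phi(x)-\mu_3\phi(x)\Big\{\frac{x^2-1}6\sum_iw_i^3-\frac{x^2}{2n}\sum_ib_iw_i\Big\},$$
$$q_F(x)=(\mu_4-3)\Big\{\frac{\rho_4He_3(x)}{24}-\frac{xHe_2(x)}4\Big\}+\frac{\mu_3^2\rho_3^2He_5(x)}{72}+\frac{(\mu_4-1)(x^3+x)}8+\frac{p_0x}2 .$$

**Lemma 5.** *(a) $\mathcal L(x)=\Psi(x)+O_\prec(n^{-1})$.*

*(b) In the regression case with $\sum_iw_i=0$,*
$$\tfrac12\{\mathcal L^+(x)+\mathcal L^-(x)\}=\Phi(x)-n^{-1}q_F(x)\phi(x)+O_\prec(n^{-2}).$$

*Proof.* By Lemma 4, the range $t>\log n$ contributes $O(n^{-3})$. The range $t<n^{-2}$ contributes $O_\prec(n^{-2})$, since $|\operatorname{Im}\chi(t)|\le t\mathbb E|U|$. The same bounds hold for the approximations below. On the remaining range $\int dt/t\prec1$, so uniform approximations of $\chi$ suffice.

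Put $s=\mathrm it$. For a polynomial $P$ we have $\mathbb Ee^{sS}P=\Pi(t)\tilde{\mathbb E}P$, where $\tilde{\mathbb E}$ integrates against the product of the complex measures $e^{sw_iy}F(dy)/\psi(tw_i)$. Their moments have Taylor expansions in $sw_i\prec n^{-1/2}$. Write [odd] for a term that is $O_\prec(n^{-3/2})$ and changes sign with $w$. Then
$$e^{t^2/2}\Pi(t)=1+\frac{\mu_3\rho_3s^3}{6\sqrt n}+\frac{(\mu_4-3)\rho_4s^4}{24n}+\frac{\mu_3^2\rho_3^2s^6}{72n}+[\text{odd}]+O_\prec(n^{-2}).$$
For $j\ge1$, Fourier inversion sends $s^je^{-sx-t^2/2}$ to $-He_{j-1}(x)\phi(x)$.

Part (a) now follows from
$$e^{sU}=e^{s(S-x)}(1-sxV/2)+O_\prec(n^{-1}),\qquad \tilde{\mathbb E}V=\frac{s\mu_3}n\sum_ib_iw_i+O_\prec(n^{-1}).$$

For (b), up to $O_\prec(n^{-2})$, the variable $e^{s(U-S+x)}$ equals
$$1-\frac{sx}2\Big(V-\frac Nn\Big)+\frac{s^2x^2+sx}8V^2+A_1V^3+A_2\frac{VN}n-\frac s{n^2}\sum_ig(\epsilon_i),$$
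with non-random $A_1,A_2\prec1$. Using $\sum_iw_i=0$ and $Hw=w$, we have, again up to $O_\prec(n^{-2})$,
$$\tilde{\mathbb E}V=\frac{(\mu_4-1)s^2}{2n}+[\text{odd}],\qquad \frac{\tilde{\mathbb E}N}n=\frac{p_0+s^2}n+[\text{odd}],\qquad \tilde{\mathbb E}V^2=\frac{\mu_4-1}n.$$
The terms $\tilde{\mathbb E}V^3$ and $n^{-2}\sum_i\tilde{\mathbb E}g(\epsilon_i)$ are $O_\prec(n^{-2})$. So is $\tilde{\mathbb E}(VN)/n$, because the tilted covariance of $\epsilon_i^2$ and $N$ is $2\mu_3sw_i+O_\prec(n^{-1})$. Multiply the two expansions, average over $\pm w$, and invert. ∎

**Lemma 6.** *If (N) holds in the setting of this subsection, then*
$$\sup_{x\in\mathbb R}\big|\mathbb P(S/\sqrt{1+Y}\le x)-\Psi(x)\big|=o(n^{-1/2}).$$

*Proof.* Take $g=0$. By monotonicity it suffices to treat $|x|\le\log n$. The event in question is $\{U\le0\}$ unless $Y=-1$, which has probability $O(n^{-3})$. By Lemma 4, replacing $\kappa(t/T)$ by 1 on $[0,c_0\sqrt n]$ costs $O(T^{-2})$. Fix a large constant $A$.

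For $|x|>A$, take $T=c_0\sqrt n$. We have $x^2\le2U^2+W$ with $W=4S^2+4x^2Y^2$ and $\|W\|_{L^2}\le C$. Lemmas 3–5 bound the error by $CA^{-2}n^{-1/2}+O_\prec(n^{-1})$.

For $|x|\le A$, take $T=A\sqrt n$. On $[c_0\sqrt n,T]$ we have $\mathbb Ee^{\mathrm it\ell_i}=\psi(tw_i)+o(1)$ uniformly, and $\sqrt v-\sqrt{v_0}$ is bounded. By (6.3), condition (N) implies that $\mathbb Ee^{\mathrm itL}\to0$ uniformly there. Hence $|\chi(t)|\le o(1)e^{-v(t)/4}+n^{-10}$, and Lemma 4(b) gives $\int_{c_0\sqrt n}^T|\chi|=o(1)$. Lemmas 3 and 5 bound the error by $(CA^{-1}+o(1))n^{-1/2}$. Let $A\to\infty$. ∎

### 6.4. Residuals and Gaussian covariates

**Lemma 7.** *Let (C.2) hold, let $F\in\mathcal F_K$ be a fixed lattice law, and let $s_n\le n^{o(1)}$. Whp, for all $|s|\le s_n$,*
$$|\hat\omega(s)-\omega(s)-s^2N_0/n|\le n^{-1/4}\{\omega(s)+n^{-1}\}.$$

*Proof.* Reduce $s$ modulo $\tau$ to $r\in[-\tau/2,\tau/2]$. Since $\hat\epsilon_j=\epsilon_j-\bar\epsilon-\nu_j$,
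$$|\hat\psi(s)|=\Big|n^{-1}\sum_je^{\mathrm ir\epsilon_j}e^{-\mathrm is\nu_j}\Big|.$$
Put $\zeta_j=(e^{\mathrm ir\epsilon_j}-\psi(r))/r$, extended continuously at $r=0$. These variables are centered, and $|\zeta_j|+|\partial_r\zeta_j|\le C(1+\epsilon_j^2)$. A grid of mesh $n^{-2}$ gives
$$\sup_r\|H\zeta\|\prec1,\qquad \sup_r\Big|n^{-1}\sum_j|\zeta_j|^2-\mathbb E|\zeta_1|^2\Big|\prec n^{-1/2}.$$
Let $\psi_0=n^{-1}\sum_je^{\mathrm ir\epsilon_j}$, so that $\psi_0=1+O_\prec(|r|)$. Since $|\bar\zeta|\le\|H\zeta\|/\sqrt n$,
$$1-|\psi_0|^2=r^2\Big(n^{-1}\sum_j|\zeta_j|^2-|\bar\zeta|^2\Big)=\omega(s)+O_\prec(r^2n^{-1/2}).$$

Next, $\sum_je^{\mathrm ir\epsilon_j}\nu_j=r(H\zeta)'\nu\prec|r|$ and $\sum_je^{\mathrm ir\epsilon_j}\nu_j^2=N_0+O_\prec(|r|)$. Expanding $e^{-\mathrm is\nu_j}$ to second order yields
$$|\hat\psi(s)|^2=|\psi_0|^2-s^2N_0/n+O_\prec(|r|/n+n^{-3/2}).$$
All these bounds hold simultaneously in $s$. Finally, $|r|/n\le n^{-1/2}(r^2+n^{-1})$ and $r^2\asymp\omega(s)$. ∎

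**Lemma 8.** *Consider a treatment design with iid $N(0,1)$ entries in $Z$, $m\to\infty$ and $m=n^{o(1)}$. There are sets $\mathcal Z_n$ of probability tending to one on which the following hold.*

*(a) The singular values of $X_1/\sqrt n$ lie in $[1/2,2]$, (C.2) holds, and $|M/m-1|\le m^{-1/4}$. When $w$ is written in the columns of $X_1$, its vector of $Z$-coefficients has norm of order $\sqrt m/n$.*

*(b) Let $f=a_0\mathbf 1+a_1d+Za$, with $|a_1|+\|a\|\le n^2$ and $\|a\|\ge n^{-1}$. For every integer $l\in[m\log^2n,n/4]$, every $F\in\mathcal F_K$ and every real measurable $g_1$,*
$$\sum_{i\le2l}\big(1-|\mathbb Ee^{\mathrm i(f_i\epsilon_1+g_1(\epsilon_1))}|^2\big)\ge c\,l\min(1,\|a\|^2).$$

*Proof.* (a) We have $\mathbb E\|C_{11}-I\|_{\rm F}^2=O(m^2/n)$. With probability tending to one, all squared row norms are $O(m+\log n)$. These facts give the singular value and leverage bounds. By rotation invariance, $M/n$ has the Beta$(m/2,(n-1-m)/2)$ law, and Chebyshev's inequality gives the bound on $M$.

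It follows that $\max_i|e_i|\prec n^{-1/2}$, so (3.1) gives $\max_i|w_i|\le C/\sqrt n$. Since $e\perp\mathbf 1$, it is the centered version of $Za$ for some $a$, and $\|e\|\asymp\sqrt n\|a\|$. The last claim follows from (3.1).

(b) For fixed coefficients, the differences $f_{2j-1}-f_{2j}$ are independent normal variables with variance $2\|a\|^2$. Whatever their means, each satisfies
$$|\sin(f_{2j-1}-f_{2j})|\ge c\min(1,\|a\|)$$
with probability at least $3/4$, for a small absolute $c$. By Hoeffding's inequality, at least half of the first $l$ do so, except with probability $e^{-l/8}$.

Take a union bound over $l$ and over an $n^{-4}$-net of $\{|a_1|+\|a\|\le n^3,\ \|a\|\ge n^{-2}\}$. The net can be chosen with at most $n^{8(m+1)}$ points. Moving to the nearest net point changes each difference by $O(n^{-7/2})$. Hence, throughout this set,
$$\sum_{j\le l}\sin^2(f_{2j-1}-f_{2j})\ge c\,l\min(1,\|a\|^2).\tag{6.4}$$
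We define $\mathcal Z_n$ by the events in (a) and by (6.4), so it does not depend on $F$.

By (6.2) and $\sin^2(A-B)\le2\sin^2A+2\sin^2B$, the sum in (b) is at least
$$\tfrac12\sum_{j\le l}\omega(f_{2j-1}-f_{2j})=\mathbb E\sum_{j\le l}\sin^2\{(f_{2j-1}-f_{2j})(\epsilon_1-\epsilon_2)/2\}.$$
The Paley–Zygmund and Markov inequalities give $\mathbb P(1\le|\epsilon_1-\epsilon_2|\le C)\ge c$ on $\mathcal F_K$. Apply (6.4) on this event. ∎

In the regression case, define the oscillating term
$$\mathcal O(x)=-\frac1\pi\int_{c_0\sqrt n}^{\sqrt n\log n}\operatorname{Im}\chi(t)\,\frac{dt}t .$$

**Lemma 9.** *Assume (G) and fix $\delta\in(0,1/4)$. Uniformly in $F\in\mathcal F_K$ and $|x|\le\log n$,*
$$\mathbb P(U\le0)=\mathcal L(x)+\mathcal O(x)+O(n^{-2+\delta}),\qquad |\mathcal O(x)|\le Cn^{-1/2}e^{-cm}+n^{-3},\tag{6.5}$$
$$\mathbb E\big[W\,1\{|U|\le s\}\big]\le Cs\,(\|W\|_{L^2}+n^{-1/4})\qquad\text{for }s\ge n^{-2+\delta}.\tag{6.6}$$

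*Proof.* For $c_0\sqrt n\le t\le\sqrt n\log n$, apply Lemma 8(b) with $f=tw$ and $l=\lfloor n/4\rfloor$. This gives $v(t)\ge cmt^2/n$. Splitting the range into intervals of length $c_0\sqrt n$ and using Lemma 4(b), we get
$$\int_{c_0\sqrt n}^{\sqrt n\log n}e^{-v(t)/4}dt\le C\sum_{j\ge1}e^{-cmj^2}\le Ce^{-cm}.\tag{6.7}$$
With Lemma 4(a), this proves the bound on $\mathcal O$.

We next show that
$$|\mathbb EWe^{\mathrm itU}|\le n^{-10}\qquad\text{for }\sqrt n\log n\le t\le n^{2-\delta}.\tag{6.8}$$
We condition on all but a block of observations, a device familiar from U-statistics (cf. Callaert, Janssen and Veraverbeke (1980)). Let $l=\lfloor\min(n/4,n^{2-\delta/2}/t)\rfloor$. Write $\epsilon=\epsilon_J+\epsilon_o$, where $\epsilon_J$ keeps the first $2l$ coordinates. Then $\hat\sigma^2=\sigma_o^2+Y_1-Y_2$, where
$$\sigma_o^2=\frac{\|(I-H)\epsilon_o\|^2+2l}n,\qquad Y_1=\frac1n\sum_{i\le2l}\{\epsilon_i^2-1-2(H\epsilon_o)_i\epsilon_i\},\qquad Y_2=\frac{\|H\epsilon_J\|^2}n .$$
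Except with probability smaller than every power of $n^{-1}$, we have $\sigma_o\in[1/2,2]$ and $\|H\epsilon_o\|\le n^{1/4}$. Condition on such an $\epsilon_o$. Then $Y_1\prec\sqrt l/n$ and $Y_2\prec l/n^2$, so
$$\hat\sigma=\sigma_o+Y_1/(2\sigma_o)+O_\prec(l/n^2).$$
Consequently, for a function $g_1$ not depending on $i$,
$$tU=\text{const}+\sum_{i\le2l}\{f_i\epsilon_i+g_1(\epsilon_i)\}+O_\prec(n^{-\delta/2}),\qquad f=t\Big(w+\frac{xH\epsilon_o}{n\sigma_o}\Big).$$
The coefficient vector of $xH\epsilon_o/(n\sigma_o)$ has norm $o(1/n)$. Hence the $Z$-coefficients of $f$ have norm of order $t\sqrt m/n$. By Lemma 8(b), the quantity $v$ in Lemma 2 for this conditional sum is at least
$$cl\min(1,t^2/n^2)\ge c\log^2n.$$
As in Lemma 4(a), replace the exponential of the remainder by a polynomial of degree depending only on $\delta$, with error $O_\prec(n^{-11})$. Lemma 2, applied conditionally, proves (6.8).

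Lemma 4, (6.7) and (6.8) give
$$\int_0^{n^{2-\delta}}|\mathbb EWe^{\mathrm itU}|dt\le C(\|W\|_{L^2}+n^{-1/4}).$$
Lemma 3 with $T=1/s$ yields (6.6). With $T=n^{2-\delta}$ it yields (6.5), since replacing $\kappa(t/T)$ by 1 on $[0,\sqrt n\log n]$ costs $O(n^{-2})$. ∎

Let $\hat{\mathcal O}$ denote $\mathcal O$ computed under $\hat F$ with $g=0$.

**Lemma 10.** *Under the assumptions of Theorem 3, uniformly in $|x|\le\log n$:*

*(a) $\mathcal O^\pm(x)=\eta_n\{\Theta_n(x)+o(1)\}+O(n^{-3})$.*

*(b) Whp, $|\hat{\mathcal O}^\pm(x)|\le C\eta_ne^{-\tau^2N_0/2}+n^{-3}$.*

*Proof.* Replacing $w$ by $-w$ amounts to replacing $d$ by $-d$, so we treat one sign. For $0\le t\le2\sqrt n\log n$, write $t=k\tau\sqrt{n-M}+u$ with $k$ an integer and $|u|\le\tau\sqrt{n-M}/2$. By (3.1),
$$tw=k\tau d+r,\qquad r=uw-k\tau e,\qquad \|r\|^2=u^2+k^2\tau^2M,\qquad \sum_ir_i=0.\tag{6.9}$$
Since $\max_i|r_i|\le\tau/2+o(1)$, we have $v_0(t)\ge c\|r\|^2$. By Lemma 4(a) and (c), frequencies with $|u|>\log^3n$ contribute $o(n^{-3})$ to $\mathcal O$. This leaves the windows $|u|\le\log^3n$, $1\le k\le C\log n$. In them, $\max_i|r_i|\prec n^{-1/2}$.

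(a) Put
$$\vartheta_i=r_i\epsilon_i-\frac{tx(\epsilon_i^2-1)}{2n}-\frac{tg(\epsilon_i)}{n^2}.$$
Each $t\ell_i-\vartheta_i=k\tau d_i\epsilon_i$ is constant modulo $2\pi$. These constants sum to zero modulo $2\pi$, because $\sum_id_i=0$.

The $\vartheta_i$ are independent, centered and $O_\prec(n^{-1/2})$. By (6.9), their variances sum to
$$u^2+k^2\tau^2B+O_\prec(n^{-1/2}),\qquad B=M+(\mu_4-1)x^2/4 .$$
The same expression gives $v(t)$. Expanding the logarithm of each characteristic function and using Lemma 4(a), we find, uniformly in the windows,
$$\chi(t)=e^{-\mathrm itx}\exp\{-(u^2+k^2\tau^2B)/2\}\{1+o(1)\}+O(n^{-10}).$$
Since $M\to\infty$, the windows with $k\ge2$ contribute $o(\eta_n)$. The window $k=1$ contributes
$$\frac{2\phi(x)}{\tau\sqrt n}\,e^{-\tau^2B/2}\sin(\tau x\sqrt{n-M})+o(\eta_n).$$
Finally, $x(\sqrt n-\sqrt{n-M})\to0$.

(b) Apply (6.9) to $t/\hat\sigma$. Lemma 7 gives $\hat v_0\ge v_0/2-1$, so again only the windows matter. Let $j$ be uniform on $\{1,\dots,n\}$. Up to a constant and multiples of $2\pi$, the $i$th phase is distributed as
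$$\{r_i\epsilon_j-(t/\hat\sigma)w_i\nu_j\}-\frac{tx\hat\epsilon_j^2}{2n\hat\sigma^2}.$$
On the event $\hat\sigma\ge1/2$ these phases are $O_\prec(n^{-1/2})$. Whp, $v(t)$ is therefore the sum of their conditional variances plus $o(1)$.

The terms in braces sum to zero over $i$, and the last term does not depend on $i$. The cross covariances thus cancel, and the sum of variances is smallest at $x=0$. By Lemma 7,
$$v(t)\ge\hat v_0(t/\hat\sigma)-o(1)=u^2+k^2\tau^2(M+N_0)-o(1).$$
Integrate the bound $|\chi|\le2e^{-v/2}+n^{-10}$ over the windows. ∎

### 6.5. Proofs of the main results

**Proof of Theorem 1.** The second and fourth moment bounds on $w$ place a fixed positive fraction of the numbers $\sqrt n|w_i|$ in some interval $[1/2,C]$. Hence (N) holds for every fixed non-lattice law. Below, Lemma 6 is applied to random laws and weights by passing to almost surely convergent subsequences. The function $\Psi$ refers to the original pivot.

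*Step 1: the PB law.* Conditionally on the data, (2.2) has the form $S/\sqrt{1+Y}$ in the variables $\xi_i$, with
$$w_i^\circ=\frac{w_i\hat\epsilon_i}{(\sum_jw_j^2\hat\epsilon_j^2)^{1/2}},\qquad b_i=\frac{\hat\epsilon_i^2}{\hat\sigma^2},\qquad Y=\frac{\sigma^{**2}}{\hat\sigma^2}-1.$$
Since $H\hat\epsilon=0$,
$$n\hat\sigma^2(Y-V)=-2\sum_i\hat\epsilon_i(\xi_i^2-1)(H\epsilon^{**})_i+\sum_i\xi_i^2(H\epsilon^{**})_i^2\prec1.$$
By Chebyshev's inequality, the other conditions of Section 6.3 hold with probability tending to one, for a larger constant. Likewise,
$$\sum_i(w_i^\circ)^3=\mu_3\sum_iw_i^3+o_p(n^{-1/2}),\qquad \frac1n\sum_ib_iw_i^\circ=\frac{\mu_3}n\sum_iw_i+o_p(n^{-1/2}).$$
Condition (C.4) and Lemma 6 show that the PB distribution function is $\Psi+o_p(n^{-1/2})$ uniformly, whether or not (N) holds for $F$.

*Step 2: sufficiency.* Assume (N). Lemma 6 gives $G_F=\Psi+o(n^{-1/2})$, and (b) follows from Step 1.

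Condition (N) also holds in probability for $\hat F$. For non-lattice $F$, this follows from the locally uniform convergence $\hat\psi\to\psi$. For lattice $F$, it follows from Lemma 7 and (6.3). The third moment of $\hat F$ tends to $\mu_3$, so Lemma 6 gives $G_{\hat F}=\Psi+o_p(n^{-1/2})$. This is (a).

*Step 3: necessity.* Suppose that (N) fails. Then $F$ is lattice, and along a subsequence there are $t_n$ with $t_n/\sqrt n\to s_0>0$ and $|\Pi(t_n)|\to\Pi_0>0$. Reduce $t_nw_i$ modulo $\tau$ to $r_i\in[-\tau/2,\tau/2]$. By (6.3), $\|r\|\le C$ and $\min_i|\psi(r_i)|\ge c$. We may assume that $r'w\to a$.

At these points, $(\log\psi)'(r_i)=-r_i+O(r_i^2)$ and $(\log\psi)''(r_i)=-1+O(|r_i|)$. Since $\max_i|w_i|\to0$,
$$\Pi(t_n+u)/\Pi(t_n)\to e^{-au-u^2/2}$$
locally uniformly in $u$. Subadditivity gives $v_0(t_n+u)^{1/2}\ge|u|/\sqrt2-C$ for $|u|\le c_0\sqrt n$, which supplies an integrable majorant.

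Choose a smooth function $0\le\varsigma\le1$ that equals 1 near $s_0$, with compact support in $(0,\infty)\cap(s_0-c_0/2,s_0+c_0/2)$. Put $\Lambda(y)=\int\varsigma(s)e^{\mathrm isy}ds$. This is a Schwartz function with $\int\Lambda=0$.

For $s\in[1/2,2]$ we have $|\Lambda(y/s)-\Lambda(y)|\le C|s-1|/(1+y^2)$. Also, $|\hat\sigma-1|\le n^{-1/4}$ whp, and Lemma 3 gives $\mathbb E(1+nS^2)^{-1}\le Cn^{-1/2}$. Therefore
$$\sqrt n\,\mathbb E\Lambda(\sqrt nR)=\int\varsigma(t/\sqrt n)\Pi(t)\,dt+o(1).\tag{6.10}$$
The modulus of the right side tends to $A_0=\Pi_0\int e^{-au-u^2/2}du>0$.

By integration by parts, a SOC Bootstrap must reproduce the left side of (6.10) up to $o_p(1)$. By Step 1, the PB value is
$$\int\Lambda(y)\Psi'(y/\sqrt n)\,dy+o_p(1)=o_p(1).$$
So (b) fails.

For the RB, (6.10) holds whp with $\hat\Pi$ in place of $\Pi$. Lemma 7 shows that, whp on the event $\{N_0\ge1\}$,
$$|\hat\Pi(t_n+u)|\le\{e^{-s_0^2/2}+o(1)\}\,|\Pi(t_n+u)|$$
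locally uniformly in $u$. The bound $\hat v_0\ge v_0/2-1$ supplies a majorant. On this event, the RB value has modulus at most $A_0e^{-s_0^2/2}+o(1)$.

Since $p_0\ge2$, the range of $H$ contains a unit vector $f\perp\mathbf 1$. Then $N_0\ge(f'\epsilon)^2$, and $f'\epsilon$ is asymptotically standard normal. Thus $\liminf\mathbb P(N_0\ge1)>0$, and (a) fails. ∎

**Proof of Corollary 1.** (a) For lattice $F$, we have $v_0(t)\ge c\operatorname{dist}(tw,\tau\mathbb Z^n)^2$, so the distance condition implies (N). Conversely, the centered Poisson(1) law has $|\psi(s)|=e^{\cos s-1}$. For this law, $|\Pi(2\pi t)|\ge\exp\{-2\pi^2\operatorname{dist}(tw,\mathbb Z^n)^2\}$.

(b) The decomposition (6.9) and the bound $v_0\ge c\|r\|^2$ use only $\max_i|e_i|\prec n^{-1/2}$, which holds here. If $M\to\infty$, then $\|r\|\to\infty$ uniformly over the range in (N). Conversely, $|\Pi(\tau\sqrt{n-M})|=\exp\{-\tau^2M/2+o(1)\}$. ∎

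**Proof of Theorems 2 and 3.** We may assume $\delta<1/4$. Let $\hat c$ be the RB critical value, and let $\hat\Omega$ be the supremum of $|\hat{\mathcal O}^\pm(x)|$ over both signs and $|x|\le\log n$.

For $g=0$ and $x\ge0$, we have $\mathbb P(|S|\le x\hat\sigma)=\mathbb P(U^+\le0)+\mathbb P(U^-\le0)-1$. Apply Lemmas 5(b) and 9 to $\hat F$. Whp, uniformly for $x$ near $z$,
$$\mathbb P^*(|R^*|\le x)=2\Phi(x)-1-2n^{-1}q_{\hat F}(x)\phi(x)+O(\hat\Omega+n^{-2+\delta}).$$
The smooth part has derivative bounded away from zero, so
$$\hat c=z+n^{-1}q_{\hat F}(z)+O(\hat\Omega+n^{-2+\delta}).$$

By (6.1) and Taylor's formula, whp
$$q_{\hat F}(z)-q_F(z)=n^{-1}\sum_ig(\epsilon_i)+O(n^{-1+\delta})$$
for a centered polynomial $g$ of degree at most four with bounded coefficients. Define $U^\pm$ with this $g$ and with $x=x_n=z+q_F(z)/n$. Put
$$\Xi=(\hat c-x_n)\hat\sigma-n^{-2}\sum_ig(\epsilon_i).$$
Whp $|\Xi|\le C(\hat\Omega+n^{-2+\delta})$, and noncoverage is the disjoint union of $\{U^+>\Xi\}$ and $\{U^->\Xi\}$. Lemmas 5(b) and 9, now applied to $F$, give
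$$\big|\mathbb P(\theta\in I_n)-(1-\alpha)-\mathcal O^+(x_n)-\mathcal O^-(x_n)\big|\le\sum_\pm\mathbb P(|U^\pm|\le|\Xi|)+Cn^{-2+\delta}.\tag{6.11}$$

The bound in (6.5) applies to $\mathcal O^\pm$, and whp to $\hat\Omega$. Together with (6.6) for $W=1$, this proves Theorem 2.

For (5.1), Lemma 10(a) gives
$$\mathcal O^+(x_n)+\mathcal O^-(x_n)=\eta_n\{2\Theta_n(z)+o(1)\}+O(n^{-3}),$$
since $\sqrt n(x_n-z)\to0$. It remains to show that the oscillation of the critical value cannot cancel this term.

Let $W=(N_0/m-1)^2$. The inequality of Whittle (1960) gives $\|\epsilon'B\epsilon-\operatorname{tr}B\|_{L^4}\le C\|B\|_{\rm F}$ for independent standardized coordinates with bounded eighth moments. Since $N_0$ is the quadratic form of a projection of rank $m+1$, we get $\|W\|_{L^2}=O(1/m)$. Also, $4W\ge1$ when $N_0<m/2$. By Lemma 10(b),
$$\begin{aligned}\mathbb P(|U^\pm|\le|\Xi|)\le{}&\mathbb P\big(|U^\pm|\le C\eta_ne^{-\tau^2m/4}+Cn^{-2+\delta}\big)\\&+4\,\mathbb E\big[W\,1\{|U^\pm|\le C\eta_n+Cn^{-2+\delta}\}\big]+O(n^{-3}).\end{aligned}$$
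By (6.6), this is $o(\eta_n)+O(n^{-2+\delta})$. Now (6.11) proves (5.1).

Lemmas 5(a), 9 and 10(a) give
$$G_F(x)=\Psi(x)+\eta_n\{\Theta_n(x)+o(1)\}+O(n^{-1+\delta}).\tag{6.12}$$
This holds uniformly for $|x|\le\log n$, and hence for all $x$ by monotonicity. Since $N_0\to\infty$ in probability, Lemma 10(b) and (6.1) similarly give $G_{\hat F}=\Psi+o_p(\eta_n)+O_p(n^{-1+\delta})$. Finally, $\sup_x|\Theta_n(x)|\to h\phi(0)/\pi$. This proves (5.2). ∎

**Proof of Corollary 2.** Since $M/p_0\to1$, we have $\eta_n=n^{-1/2-2\pi^2\varkappa/h^2+o(1)}$. Along even $n$, the phase $2\pi z\sqrt n/h$ tends to infinity with increments tending to zero. Its sine therefore has both $1$ and $-1$ as limit points. Apply (5.1). ∎

**Proof of Theorem 4.** Put $f(y)=1\{y^2>1\}-\mathbb P(\epsilon_1^2>1)$. Since $\mu_4>1$, we have $a=\frac12\mathbb E\epsilon_1^2f(\epsilon_1)>0$. The law $(1+n^{-1/2}f)\,dF$ has mean $O(n^{-1/2})$ and standard deviation $\sigma_n=1+an^{-1/2}+O(n^{-1})$. Let $F_n^\dagger$ be its centered version, and add its mean to the intercept to obtain $\beta^\dagger$.

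The chi-square divergence between the two laws of $y$ is at most $(1+1/(4n))^n-1<1$. Their total variation distance is therefore at most $1/2$.

The law of $R$ is invariant under rescaling of the errors, and the standardized $F_n^\dagger$ has span $h/\sigma_n$. The proof of (6.12) uses only a sub-Weibull bound and the inequality $\omega(s)\ge c\operatorname{dist}(s,\tau\mathbb Z)^2$. Both hold uniformly for these laws, the second by (6.2), because the density ratio tends to one uniformly. So (6.12) applies to them.

Since $M/\sqrt n\to0$, the amplitude changes by a factor $1+o(1)$. The function $\Psi$ changes by $O(1/n)$. For $x\in[0,1]$, the phase changes from $\tau x\sqrt n$ to $\tau x(\sqrt n+a)+o(1)$. Using (6.12) with $\delta/2$ in place of $\delta$, we obtain
$$\sup_x|G_F(x)-G_{F_n^\dagger}(x)|\ge2c\eta_n$$
for some $c>0$. The events on which $\hat G$ is at distance less than $c\eta_n$ from each of these two functions are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎
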